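\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\avg}{avg}

\title{A Short Convergence Proof for Federated Learning with\\
Projected Trajectory Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning methods often use a proximal term to keep heterogeneous clients from drifting apart. FedPTR (Chen et al., 2023) centers this term at a prediction of the next global model. Its existing non-convex analysis passes through the exact local minimizers and several pages of drift estimates. In this paper, we give a proof that takes less than a page. Specifically, a one-line Euclidean identity shows that each communication round is a gradient step with a small bias, and the usual descent inequality finishes the argument. The proof needs the proximal parameter $\lambda$ to exceed $LB$, where $L$ is the smoothness constant and $B$ is the local dissimilarity. The original argument needs at least $\lambda>12LB^2$, but $B$ was omitted from its printed condition. We show by an explicit example that the theorem is false without such a hypothesis and that the threshold $LB$ cannot be lowered.
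\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan2017}, clients train a shared model on their own data and a server averages the results. When the data differ across clients, the local models move in different directions. FedProx \citep{li2020} limits this effect by penalizing the distance to the current global model. FedPTR \citep{chen2023} penalizes the distance to a predicted next model, which it obtains by training on a small synthetic dataset. The main theorem of \citet[Theorem~4.4]{chen2023} bounds the smallest expected squared gradient norm in $T$ rounds by $\cO(1/T)+\cO(\eta^2\sigma_d^2)$. Here $\eta$ is the step size of the prediction and $\sigma_d$ is the error of the synthetic gradient.

Their proof adapts that of FedProx. It introduces the exact minimizer of each local subproblem, compares it with two other points by strong convexity, and deduces a bound on the client drift. This bound is then inserted separately into the first-order and second-order terms of the descent inequality. We show that all of these steps can be removed. Smoothness alone confines each client's update to an explicit ball, and averaging these balls shows that the server takes an approximate gradient step.

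The statement itself needs one correction. A factor $B^2$ is lost partway through the original proof, and \emph{the theorem as printed is false for large $B$}. We therefore prove it with the added hypothesis $\lambda>LB$. This hypothesis follows from the original condition once the lost factor is restored, and from the printed condition itself whenever $B\le36$.

This paper makes the following contributions:
\begin{itemize}[leftmargin=*]
\item We give a short, self-contained proof of the FedPTR convergence bound with explicit constants (Theorem~\ref{thm:main} and Appendix~\ref{app:main}). It uses no exact minimizers, strong convexity or drift bound.
\item We reduce the required proximal parameter from order $LB^2$ to order $LB$, and we remove the condition on the number of clients.
\item We show that if $\lambda<LB$, then FedPTR can stay away from all stationary points, even with exact local solves and perfect synthetic gradients (Proposition~\ref{prop:counter}).
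\end{itemize}

\section{Related Work}

\noindent\textbf{Federated Learning with Proximal Terms.}
The closest proofs are those of \citet{chen2023} and \citet[Theorem~4]{li2020}, and we know of no other proof of the FedPTR bound. The FedProx theorem has no prediction step, allows client sampling, and has a condition that forces $\lambda>LB^2/2$. \citet{yuan2022} analyze FedProx for Lipschitz losses without a dissimilarity assumption. They remark that their arguments give an $\cO(1/T)$ rate under full participation and bounded dissimilarity. Working directly with the residual of an inexact local solve, as we do, also appears in \citet{dai2026} for a drift-corrected method and in \citet{wang2026} for strongly convex losses.

\smallskip
\noindent\textbf{Biased Gradients and Proximal Steps.}
The last step of our proof is the standard descent argument for biased gradients, in the form given by \citet{ajalloeian2020}. \citet{mishchenko2023} compare explicit and proximal steps up to a relative error in meta-learning, and \citet{li2024} relate inexact proximal steps to biased compression. Our Lemma~\ref{lem:ball} is the classical circle of Apollonius. Disc geometry of this kind is used systematically for nonlinear operators and their inverses by \citet{ryu2019}. Our contribution is to apply it so that a whole FedPTR round becomes one biased gradient step, with no loss in the threshold. We reprove both ingredients.

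\smallskip
\noindent\textbf{Incorrect Limits of Local Methods.}
\citet{pathak2020} show that fixed points of FedProx need not be stationary for the global loss. \citet{wang2026} finds the exact worst-case bias for strongly convex losses, using scalar clients with extreme curvatures. Our example also uses extreme curvatures, but its clients share all their stationary points with the global loss.

\section{Proposed Approach}\label{sec:approach}

\noindent\textbf{Preliminaries on FedPTR.}
We write $\avg_i$ for $\frac1N\sum_{i=1}^N$ and $\|\cdot\|$ for the Euclidean norm. Client $i$ has a differentiable loss $f_i:\RR^d\to\RR$, and the global loss is $f=\avg_i f_i$. Local accuracy is measured as in \citet{li2020}.

\begin{definition}[$\gamma$-Inexactness]
Let $\gamma\in[0,1]$. A point $x$ is a $\gamma$-inexact minimizer of $h=f_i+\frac\lambda2\|\cdot-z\|^2$ if $\|\nabla h(x)\|\le\gamma\|\nabla h(z)\|$.
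\end{definition}

In round $t$, client $i$ also holds an auxiliary loss $\tilde f_i^t$, which is the loss on its current synthetic dataset. The round consists of a prediction, a $\gamma$-inexact local solve centered at the prediction, and an average:
\begin{gather}
\tilde w_i^{t+1}=w^t-\eta\nabla\tilde f_i^t(w^t),\label{eq:predict}\\
\big\|\nabla f_i(w_i^{t+1})+\lambda(w_i^{t+1}-\tilde w_i^{t+1})\big\|
\le\gamma\big\|\nabla f_i(\tilde w_i^{t+1})\big\|,\label{eq:solve}\\
w^{t+1}=\avg_i w_i^{t+1}.\label{eq:average}
\end{gather}
This is the iteration analyzed by \citet{chen2023}. As in their proof, there is one prediction step, all clients participate with equal weights, and $\lambda$ is the same in every round. Rounds are thus counted from the end of the unregularized warm-up. The construction of the synthetic data enters both analyses only through Assumption~\ref{as:aux} below.

\smallskip
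\noindent\textbf{One Round as One Gradient Step.}
Throughout the paper we set
\[
\kappa=L/\lambda,\qquad \theta=\lambda\eta,
\]
where $L$ is a Lipschitz constant for the gradients $\nabla f_i$. The idea is easiest to see when $\eta=\gamma=0$. The scaled update $v_i=\lambda(w^t-w_i^{t+1})$ then equals $\nabla f_i(w_i^{t+1})$, so smoothness gives
\[
\|v_i-\nabla f_i(w^t)\|\le\kappa\|v_i\|.
\]
The unknown $v_i$ appears on both sides, which is why one would normally stop to bound the drift. Completing the square turns the inequality into
\[
\|(1-\kappa^2)v_i-\nabla f_i(w^t)\|\le\kappa\|\nabla f_i(w^t)\|.
\]
This form can be averaged over the clients at once. Under $B$-local dissimilarity, it shows that the server takes a gradient step with relative error at most $\kappa B$, which is a descent direction when $\lambda>LB$. In the general case, the prediction adds $\theta\nabla f(w^t)$ to each local gradient, and the remaining errors are handled by the triangle inequality.

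\section{Theoretical Analysis}\label{sec:theory}

We use the three assumptions of \citet{chen2023}.

\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$. Consequently, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as:dissim}
For all $w$, we have $\avg_i\|\nabla f_i(w)\|^2\le B^2\|\nabla f(w)\|^2$.
\end{assumption}

\begin{assumption}\label{as:aux}
For all $i$, $t$ and $w$, we have $\|\nabla\tilde f_i^t(w)-\nabla f(w)\|\le\sigma_d$.
\end{assumption}

We take $B\ge1$, since otherwise Jensen's inequality forces $\nabla f\equiv0$.

\begin{theorem}[Convergence of FedPTR]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:aux} hold, with $\lambda\ge3L$ and $0\le\eta\le\frac1{2\lambda}$. Suppose that $\rho$ satisfies
\begin{equation}\label{eq:rho}
(L/\lambda+2\gamma)B\le\rho<1.
\end{equation}
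Then every sequence obeying \eqref{eq:predict}--\eqref{eq:average} satisfies, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(w^t)\|^2
\le\frac{2\lambda\,\big(f(w^0)-f(w^T)\big)}{(1-\rho)\,T}
+\frac{8\lambda^2\eta^2\sigma_d^2}{(1-\rho)^2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the complete proof. The bound holds on every sample path, so the local solvers and the synthetic data may be random. It also covers the server-side variant FedPTR-S with one prediction step from $w^t$, where $\tilde f_i^t$ does not depend on $i$.

\smallskip
\noindent\textbf{Comparison with the Original Statement.}
Besides Assumptions~\ref{as:smooth}--\ref{as:aux}, \citet[Theorem~4.4]{chen2023} assume that the local losses are non-convex with curvature at least $-L_-$, where $L_->0$ and $\mu=\lambda-L_->0$. They also require $\eta\le\frac1{2\lambda}$, a sufficiently small $\gamma$, and (after collecting like terms)
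\begin{equation}\label{eq:oldcond}
\frac1{6\lambda}\ge\frac{6L^2}{\lambda\mu^2}+\frac1{\lambda N}+\frac{6L}{\mu^2}.
\end{equation}
Their conclusion, with the range of $t$ used in their proof, is
\begin{equation}\label{eq:oldbound}
\min_{0\le t<T}\EE\|\nabla f(w^t)\|^2
\le\cO\bigg(\frac{\EE f(w^0)-\EE f(w^T)}{6\lambda T}\bigg)+\cO(\eta^2\sigma_d^2).
\end{equation}

\begin{remark}[The missing factor]\label{rem:missing}
Condition \eqref{eq:oldcond} does not involve $B$. In Appendix~A of \citet{chen2023}, the first estimate of the term $I_2$ has the coefficient $LB^2(2+4\gamma^2)/\mu^2$, but $B^2$ is absent when that estimate is restated and used. Restoring it puts a term $2LB^2/\mu^2$ on the right of \eqref{eq:oldcond}. Since $\mu<\lambda$, the restored condition forces $\lambda>12LB^2$. In that range Theorem~\ref{thm:main} applies with $\rho=2/3$ for all $\gamma\le1/(4B)$, and its first term is $6\lambda(f(w^0)-f(w^T))/T$. The original derivation also produces $6\lambda$ in the numerator.
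\end{remark}

\begin{remark}[Dependence on $\lambda$]
The constants in \eqref{eq:oldbound} must be allowed to depend on $\lambda$, and the powers of $\lambda$ in \eqref{eq:main} are the correct ones. To see this, take exact solves and $\nabla f_i\equiv g\ne0$. If $\nabla\tilde f_i^t\equiv g$, then $\sigma_d=0$ and $\|g\|^2=\lambda(f(w^0)-f(w^T))/((1+\theta)T)$. If $\theta>0$ and $\nabla\tilde f_i^t\equiv-g/\theta$, then the model never moves, and $\|g\|=\lambda\eta\sigma_d/(1+\theta)$ for the smallest admissible $\sigma_d$.
\end{remark}

\begin{corollary}[The original theorem, corrected]\label{cor:original}
Under the hypotheses of \citet[Theorem~4.4]{chen2023}, suppose that $\lambda>LB$. This is automatic if $B\le36$, or if the factor $B^2$ is restored in \eqref{eq:oldcond}. Then \eqref{eq:oldbound} holds for all $\gamma\le\frac14(\frac1B-\frac L\lambda)$, with constants depending only on $\lambda$ and $LB/\lambda$. If also $f$ is bounded below and $\eta=\Theta(1/\sqrt T)$, the rate is $\cO(1/T)$.
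\end{corollary}

\begin{proof}
Condition \eqref{eq:oldcond} gives $\lambda^2>\mu^2\ge36L\lambda$, so $\lambda>36L$. Together with Remark~\ref{rem:missing}, this proves both automatic cases. Apply Theorem~\ref{thm:main} with $\rho=(1+LB/\lambda)/2$, take expectations, and bound the minimum by the average. Under the last two hypotheses, both terms of \eqref{eq:main} are at most $\cO(1/T)$ in expectation.
\end{proof}

\section{Counterexample}\label{sec:counter}

In this section, we show that the hypothesis $\lambda>LB$ cannot be dropped. The convergence proof does not depend on anything here.

\begin{proposition}\label{prop:counter}
Let $\lambda>L>0$, $\eta\ge0$ and $(1+\lambda\eta)\lambda<LB$. For every sufficiently large $N$, there are bounded, nonnegative, non-convex losses on $\RR$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:aux} with $\sigma_d=0$ and have the following property. With exact local solves and any $w^0\in(0,\pi)$, the iterates satisfy $\inf_{t\ge0}|f'(w^t)|>0$.
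\end{proposition}

The losses are $L(1\pm\cos w)$, and the proof is in Appendix~\ref{app:counter}.

\smallskip
\noindent\textbf{Failure of the Printed Statement.}
Take $L=L_-=1$, $\lambda=50$ and $N=B=101$. Give $51$ clients the loss $1-\cos w$ and the other $50$ the loss $1+\cos w$, and let $\tilde f_i^t=f$. After multiplication by $\lambda$, condition \eqref{eq:oldcond} reads
\[
\frac16\ge\frac{306}{2401}+\frac1{101},
\]
which holds because the right side is below $0.14$. Exact solves are $\gamma$-inexact for every $\gamma$. Since $f$ is bounded and $\sigma_d=0$, the right side of \eqref{eq:oldbound} tends to $0$ as $T\to\infty$. However, Appendix~\ref{app:counter} applies to this instance for every $\eta\in[0,\frac1{2\lambda}]$, so the left side stays bounded away from $0$.

\smallskip
\noindent\textbf{Sharpness of the Threshold.}
If $L<\lambda<LB$, then Proposition~\ref{prop:counter} applies for all sufficiently small $\eta>0$. Hence $LB$ cannot be replaced in Corollary~\ref{cor:original} by $CLB$ for any $C<1$.

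The analysis is also nearly exact for each fixed $\eta$. By \eqref{eq:averaged} below, Theorem~\ref{thm:main} remains valid with the left side of \eqref{eq:rho} replaced by $(\kappa(B+\theta)+2\gamma B)/(1+\theta)$. Put $B_*=(1+\theta)\lambda/L$. The convergence bound then holds for small $\gamma$ whenever $B<B_*-\theta$, and it can fail whenever $B>B_*$. The remaining interval has length $\theta\le1/2$.

\section{Conclusion}

A round of FedPTR is a biased gradient step on the global loss, and this observation gives its convergence bound in a few lines. The same argument identifies $\lambda>LB$ as the hypothesis missing from the original statement. Like the original theorem, our result does not cover partial participation, several prediction steps, or the layer-adaptive proximal parameter used in the FedPTR experiments.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

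\begin{lemma}[Apollonius]\label{lem:ball}
If $0\le\kappa\le1$ and $\|v-a\|\le\kappa\|v\|$, then $\|(1-\kappa^2)v-a\|\le\kappa\|a\|$.
\end{lemma}

\begin{proof}
Expanding gives $\|(1-\kappa^2)v-a\|^2-\kappa^2\|a\|^2=(1-\kappa^2)\big(\|v-a\|^2-\kappa^2\|v\|^2\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $\kappa=L/\lambda\le1/3$ and $\theta=\lambda\eta\le1/2$. Define $s$ by $\lambda s=(1+\theta)/(1-\kappa^2)$, so that $1\le\lambda s\le2$ and $Ls\le1$. Fix $t$, write $w^{t+1}=w^t-su$, and put
\[
g=\nabla f(w^t),\quad g_i=\nabla f_i(w^t),\quad
v_i=\lambda(w^t-w_i^{t+1}),\quad r_i=v_i-\nabla f_i(w_i^{t+1})-\theta g.
\]
Assumption~\ref{as:dissim} and Cauchy--Schwarz give $\avg_i\|g_i\|\le B\|g\|$.

The vector on the left of \eqref{eq:solve} equals $\theta(\nabla\tilde f_i^t(w^t)-g)-r_i$. Also, \eqref{eq:predict} and Assumptions~\ref{as:smooth} and~\ref{as:aux} give $\|\nabla f_i(\tilde w_i^{t+1})\|\le\|g_i\|+\kappa\theta(\|g\|+\sigma_d)$. Since $\theta\le B$ and $\gamma\le1$, it follows that
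\begin{equation}\label{eq:residual}
\avg_i\|r_i\|\le\theta\sigma_d+\gamma B\|g\|+\gamma\kappa\theta(\|g\|+\sigma_d)
\le(1+\kappa)\big(\gamma B\|g\|+\theta\sigma_d\big).
\end{equation}

By smoothness, $\|v_i-(g_i+\theta g+r_i)\|=\|\nabla f_i(w_i^{t+1})-g_i\|\le\kappa\|v_i\|$. Lemma~\ref{lem:ball} with $a=g_i+\theta g+r_i$ and the triangle inequality therefore give
\[
\|(1-\kappa^2)v_i-g_i-\theta g\|\le\kappa\big(\|g_i\|+\theta\|g\|\big)+(1+\kappa)\|r_i\|.
\]
By \eqref{eq:average}, the vectors on the left have average $(1+\theta)(u-g)$. Using \eqref{eq:residual} and $(1+\kappa)^2\le2$, and then $B\ge1$ and \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:averaged}
\|u-g\|\le\frac{\kappa(B+\theta)+2\gamma B}{1+\theta}\,\|g\|+2\theta\sigma_d
\le\rho\|g\|+2\theta\sigma_d.
\end{equation}

Put $\zeta=2\theta\sigma_d/(1-\rho)$. By \eqref{eq:averaged} and convexity of the square, $\|u-g\|^2\le\rho\|g\|^2+(1-\rho)\zeta^2$. Assumption~\ref{as:smooth} and $Ls\le1$ now give
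\[
f(w^t)-f(w^{t+1})\ge s\langle g,u\rangle-\frac s2\|u\|^2
=\frac s2\big(\|g\|^2-\|u-g\|^2\big)
\ge\frac{s(1-\rho)}2\big(\|g\|^2-\zeta^2\big).
\]
Since $1\le\lambda s\le2$, the last expression is at least $\frac{1-\rho}{2\lambda}\big(\|g\|^2-2\zeta^2\big)$. Summing over $t=0,\dots,T-1$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:averaged} also gives $\|\nabla f(w^{t+1})\|\le\|g\|+Ls\|u\|\le3\|g\|+2\theta\sigma_d$. Hence \eqref{eq:main} holds for the range $t=1,\dots,T$ as well, with larger absolute constants.
\end{remark}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
The hypotheses say that $1/B<\kappa/(1+\theta)$ and $\kappa<1$. Averages of $N$ signs are spaced $2/N$ apart, so for large $N$ we can choose $\epsilon_i\in\{-1,1\}$ whose average $c$ satisfies
\[
1/B\le c<\kappa/(1+\theta).
\]
(In the instance of Section~\ref{sec:counter}, $c=1/B=1/101$ and $\kappa/(1+\theta)\ge1/75$.) Set
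\[
f_i(w)=L(1-\epsilon_i\cos w),\qquad \tilde f_i^t(w)=f(w)=L(1-c\cos w).
\]
Then $|f_i''|\le L$ and $|f_i'|=|f'|/c\le B|f'|$, so all three assumptions hold with $\sigma_d=0$.

As $\lambda>L$, the local subproblem centered at $z$ is strongly convex. Its minimizer is $P_i(z)$, where $P_i$ is the smooth increasing inverse of $x\mapsto x+\kappa\epsilon_i\sin x$. One round is therefore the map
\[
\Phi(w)=\avg_i P_i(w-\theta\kappa c\sin w).
\]
This map fixes $0$ and $\pi$, and it is increasing because $\theta\kappa c<1$. Using $1/(1\pm\kappa\epsilon_i)=(1\mp\kappa\epsilon_i)/(1-\kappa^2)$, we find
\begin{align*}
\Phi'(0)&=\frac{(1-\kappa c)(1-\theta\kappa c)}{1-\kappa^2}
\ge\frac{1-(1+\theta)\kappa c}{1-\kappa^2}>1,\\
\Phi'(\pi)&=\frac{(1+\kappa c)(1+\theta\kappa c)}{1-\kappa^2}>1.
\end{align*}
For every sufficiently small $\delta>0$, it follows that $\Phi(\delta)>\delta$ and $\Phi(\pi-\delta)<\pi-\delta$. Thus $\Phi$ maps $[\delta,\pi-\delta]$ into itself. Choose $\delta$ so small that this interval also contains $w^0$. Then $|f'(w^t)|\ge cL\sin\delta>0$ for all $t$.
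\end{proof}

\end{document}
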